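# On the Limit of Absolute Deviations Estimators of Convex Functions When the Median Is Not Unique

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the errors in a convex regression model have an interval $[a,b]$ of medians, $a<b$, every convex function between $f_*+a$ and $f_*+b$ has the same expected absolute loss. We ask which of these functions the least absolute deviations estimator selects. We assume a bounded convex $f_*$ on $[0,1]^d$, an iid design with a continuous positive density $\kappa$, and integrable iid errors, independent of the design, with $\mathbb P(\varepsilon_1\le 0)=1/2$. For $d\le3$, the estimator has a nondegenerate limit law and oscillates almost surely. For $d\ge4$, it almost surely approaches the maximizers of $\int\kappa^{1-2/d}(\det\nabla^2g)^{1/d}$ among the convex functions in that band, uniformly on interior compact sets. No maximizer equals $f_*$. For all $\kappa$ in a dense $G_\delta$ set, the maximizer is unique, so the estimator converges almost surely to a nonrandom function.

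**Keywords:** convex regression, absolute deviations estimator, non-unique median, Hessian determinant

## 1. Introduction

We consider observations
$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
of an unknown convex function $f_*:[0,1]^d\to\mathbb R$. The least absolute deviations (LAD) estimator minimizes
$$\varphi_n(g)=\frac1n\sum_{i=1}^n|Y_i-g(X_i)|$$
over the set $\mathcal C$ of convex functions on $[0,1]^d$.

Lim & Luo (2014) computed this estimator by linear programming. Luo & Lim (2016) stated its strong consistency when the error distribution function satisfies $F(0)=1/2$. This condition makes zero a median, but it permits other medians, as when the errors equal $\pm1$ with equal probabilities. The proofs of Lemmas 5 and 6 of that paper need the errors to have mass arbitrarily close to zero on both sides, which amounts to uniqueness of the median. Suppose instead that the medians fill an interval $[a,b]$ with $a<b$. Then all convex functions between $f_*+a$ and $f_*+b$ minimize the expected loss. Which one does the estimator choose?

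The sample median oscillates forever between $a$ and $b$ (Feldman & Tucker 1966), and one might expect the same here. In this paper, we show that this expectation is correct only in low dimensions. The following table summarizes our results under Assumptions A1–A5 of Section 3.

| | Cluster points, almost surely | Convergence |
|---|---|---|
| $a=b$ | Only $f_*$ | Almost sure |
| $a<b$, $d\le3$ | Include $f_*+a$ and $f_*+b$ | In law, to a random function |
| $a<b$, $d\ge4$ | Maximize $\int\kappa^{1-2/d}(\det\nabla^2g)^{1/d}$ over the band | Almost sure, for generic design density $\kappa$ |

Inside the band, the estimator can lower the loss only by fitting the signs of the errors. Large-scale features of the signs offer a random gain of order $\sqrt n$. Small-scale features offer an essentially nonrandom gain, which depends on how much curvature is available to absorb them. The second gain dominates exactly when $d\ge4$.

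Small-scale overfitting has been studied for convex least squares, where the population minimizer is unique. Kur et al. (2024) proved that least squares is not minimax for $d\ge5$. Wang (2026) found the worst-case risk of the bounded estimator to be of order $\sqrt{(\log n)/n}$ for $d=4$. Closest to our technique are Cheng & Zhang (2026). For $d\ge5$ and uniform design, they identified $\int(\det\nabla^2f)^{1/d}$ as the leading term of a local Gaussian average at a strongly convex $f$ with Lipschitz gradient, and they also average translated fits. Our Lemmas 4 and 5 are estimates of this type. We need them for all bounded convex functions, including those with singular Hessians, for nonuniform designs, and for $d=4$.

In a different problem, Bates & Sen (2026) showed that longest convex chains concentrate near the maximizers of a variational functional. Trudinger & Wang (2005) proved uniqueness of maximizers for $\int(\det\nabla^2g)^{1/(d+2)}$ using concavity of the integrand. Our integrand is linear along rays, so a different argument is needed. It gives uniqueness for generic $\kappa$. We do not know whether uniqueness holds for every $\kappa$, or for the uniform density in particular.

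Section 2 fixes notation and Section 3 states the results. Section 4 proves Theorem 1. The Appendix proves the lemmas and Theorems 2 and 3.

## 2. Definitions

Let $Q=[0,1]^d$, $\Omega=(0,1)^d$, $H_c=[c,1-c]^d$, $q(x)=\|x\|^2/2$ and $y_+=\max(0,y)$. We write $|E|$ for Lebesgue measure. Positive constants $C$ and $c_0$ may change from line to line.

Convergence of convex functions means uniform convergence on every $H_c$, and $\rho$ is a metric for it. Let $\mathcal B_A$ be the set of convex $g:\Omega\to[-A,A]$. It is compact, and on it $\rho$-convergence is the same as $L^2$ convergence. Each member has a unique continuous extension to $Q$ (Rockafellar 1970, Theorem 10.3), with which we identify it. We do the same for $f_*$, since the design points lie in $\Omega$ almost surely.

The distributional Hessian of a convex $g$ is a positive semidefinite matrix measure. We write $\nabla^2g$ for the density of its absolutely continuous part. By Alexandrov's theorem, this is also the Hessian in a second-order expansion of $g$ at almost every point. Put $j(g)=(\det\nabla^2g)^{1/d}$. We use the standard inequalities
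$$j(g+h)\ge j(g)+j(h),\qquad \int_Ej(g)^d\le|\partial g(E)|,\tag{1}$$
where $\partial g$ is the subdifferential.

Let $t_k=2^{k-1}$ for integers $k\le0$ and $t_k=1-2^{-k-1}$ for $k\ge0$. The *Whitney boxes* are the sets $R_{\mathbf k}=\prod_{l=1}^d[t_{k_l},t_{k_l+1}]$, $\mathbf k\in\mathbb Z^d$. They tile $\Omega$. The concentric double $2R$ of each box lies in $\Omega$, and $\sum_R|R|^p<\infty$ for every $p>0$.

## 3. The Main Results

We work under the assumptions of Luo & Lim (2016).

- **A1.** The $X_i$ are iid with a continuous positive density $\kappa$ on $Q$.
- **A2.** The $\varepsilon_i$ are iid with distribution function $F$ and are independent of the $X_i$.
- **A3.** $\mathbb E|\varepsilon_1|<\infty$.
- **A4.** $F(0)=1/2$.
- **A5.** $f_*$ is bounded and convex.

Set $a=\inf\{t:F(t)\ge1/2\}$ and $b=\sup\{t:F(t)\le1/2\}$, so that $a\le0\le b$. Define the compact convex set
$$K=\{g\text{ convex on }\Omega:\ f_*+a\le g\le f_*+b\}.$$

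Let $S_n$ be the set of minimizers of $\varphi_n$ over $\mathcal C$. It is nonempty (Lim & Luo 2014). We write $S_n\to g$ if $\sup_{\bar g\in S_n}\rho(\bar g,g)\to0$. We call $g$ a *cluster point* if some choice of $\bar g_n\in S_n$ converges to $g$ along a subsequence.

**Proposition 1** *Assume A1–A5. With probability one, every sequence $\bar g_n\in S_n$ is relatively compact and all cluster points lie in $K$.*

When $a=b$, this is the consistency theorem of Luo & Lim (2016). For $d\ge4$, define
$$\alpha=1-2/d,\qquad J(g)=\int_\Omega\kappa^\alpha j(g).$$

**Theorem 1** *Assume A1–A5, $a<b$ and $d\ge4$. Then $J$ attains a finite maximum over $K$. With probability one, every cluster point belongs to the set $\mathcal M$ of maximizers. In particular, $\sup_{\bar g\in S_n}\rho(\bar g,\mathcal M)\to0$.*

**Theorem 2** *Under the assumptions of Theorem 1, the following hold.*

*(i) Every $g\in\mathcal M$ equals $f_*+b$ at each vertex of $Q$ and satisfies $\min_Q(g-f_*)=a$.*

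*(ii) If $g_0,g_1\in\mathcal M$ and $j(g_0)=j(g_1)$ almost everywhere, then $g_0=g_1$.*

*(iii) Fix $f_*$, $a$ and $b$. For all $\kappa$ in a dense $G_\delta$ subset of the continuous positive densities, in the uniform norm, $\mathcal M$ is a single function $g_*$. For such $\kappa$, $S_n\to g_*$ with probability one.*

**Theorem 3** *Assume A1–A5, $a<b$ and $d\le3$. Let $W$ be the continuous centered Gaussian process on $K$ with covariance $\int gh\kappa$. Let $\mathcal E$ be the closure of the set of extreme points of $K$.*

*(i) $W$ almost surely has a unique maximizer $G$, and the law of $G$ has support $\mathcal E$. Every measurable choice $\hat g_n\in S_n$ converges in law to $G$.*

*(ii) With probability one, every $g\in\mathcal E$ is the limit of $S_n$ along a subsequence. This includes $f_*+a$ and $f_*+b$.*

Thus, under A1–A5, the estimator is strongly consistent if and only if the median is unique. When the median is not unique and $\kappa$ is generic, the estimator converges almost surely if and only if $d\ge4$. By Theorem 2(i), its limiting error then ranges over all of $[a,b]$, and no affine correction removes it.

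## 4. Proof of Theorem 1

Steps 1–3 hold in every dimension, and Steps 1 and 2 prove Proposition 1. "Eventually" means almost surely for all large $n$, simultaneously for all $\bar g\in S_n$.

**Step 1** We first bound the estimator. Since $\varphi_n(\bar g)\le\varphi_n(f_*)$, A3 and A5 give $n^{-1}\sum_i|\bar g(X_i)|\le C$ eventually.

Let $x\in H_c$. A supporting plane at $x$ shows that $\bar g\ge\bar g(x)$ on one of the $2^d$ corner cubes of $Q$ of side $c$. Each of these cubes eventually holds a fixed positive fraction of the design. Hence $\bar g\le C(c)$ on $H_c$ eventually.

Likewise, some design point $z\in H_{0.4}$ has $\bar g(z)\ge-C$. For $y\in Q$, the point $z'=z+(z-y)/3$ lies in $H_{0.2}$, and convexity gives $\bar g(y)\ge4\bar g(z)-3\bar g(z')$. So there is a nonrandom $L$ such that
$$K\subset\mathcal B_L,\qquad \bar g\ge-L\text{ on }Q\text{ eventually}.\tag{2}$$
Locally bounded sequences of convex functions are relatively compact.

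**Step 2** Suppose $\bar g_n\to g$ along a subsequence, and put $u=g-f_*$. As in Luo & Lim (2016), we compare $\bar g_n$ with $k_n=\max(f_*,\bar g_n-1)$.

By (2), $k_n-\bar g_n$ is uniformly bounded. The empirical law of $(X_i,\varepsilon_i)$ converges weakly almost surely. The loss differences are uniformly bounded, continuous and locally uniformly convergent on $\Omega\times\mathbb R$. Therefore
$$0\le\lim\{\varphi_n(k_n)-\varphi_n(\bar g_n)\}=\int\kappa\,\{m((u-1)_+)-m(u)\},$$
where $m(t)=\mathbb E|\varepsilon_1-t|$. The function $m$ is convex and is minimal exactly on $[a,b]$. So the integrand vanishes where $u\in[a,b]$ and is negative elsewhere. By continuity, $g\in K$.

**Step 3** Let $\sigma_i=1$ if $\varepsilon_i>0$ and $\sigma_i=-1$ otherwise. These are fair signs, independent of the design. Put
$$Z_n(g)=\sum_{i=1}^n\sigma_ig(X_i).$$
Almost surely, $\varepsilon_i\ge b$ when $\sigma_i=1$ and $\varepsilon_i\le a$ when $\sigma_i=-1$. Hence
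$$|Y_i-h(X_i)|=\sigma_i(Y_i-h(X_i))\qquad\text{for all }h\in K.\tag{3}$$
Minimizing $\varphi_n$ over $K$ is therefore the same as maximizing $Z_n$. The estimator need not lie in $K$ and can be very large near the boundary. The next lemma removes this difficulty.

**Lemma 1.** *There are constants $T\ge L+1$ and $C$ with the following property. For $\bar g\in S_n$, let $g^\circ$ be the greatest convex minorant of $\min(\bar g,3T)$. For each $c>0$, eventually*
$$g^\circ\in\mathcal B_{3T},\qquad g^\circ=\bar g\text{ on }H_c,\qquad Z_n(g^\circ)\ge\sup_KZ_n-Cn^{1/3}.$$

**Step 4** From now on, $d\ge4$ and $a<b$. Let $\Pi$ be a Poisson process with integrable intensity $w$, marked with independent fair signs $\sigma_x$. For a uniformly bounded class $\mathcal G$ of continuous functions, set
$$\Phi(\mathcal G,w)=\mathbb E\sup_{g\in\mathcal G}\sum_{x\in\Pi}\sigma_xg(x).$$
We use four properties.

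- **P1.** $\Phi$ is nondecreasing in $\mathcal G$. It is nondecreasing in $w$, by Jensen's inequality, and subadditive in $w$.
- **P2.** $\Phi(s\mathcal G+t\mathcal G',w)=s\Phi(\mathcal G,w)+t\Phi(\mathcal G',w)$ for $s,t\ge0$. Also, $\Phi$ vanishes on a single function.
- **P3.** $\Phi$ is unchanged when $\mathcal G$ and the measure $w\,dx$ are transported by the same invertible affine map.
- **P4.** If $\mathcal G_1,\dots,\mathcal G_m$ are bounded by $A$, then $\Phi(\bigcup_k\mathcal G_k,w)\le\max_k\Phi(\mathcal G_k,w)+mA(\int w)^{1/2}$.

Property P4 holds because each supremum has variance at most $A^2\int w$, by the Poincaré inequality (Last & Penrose 2017, Theorem 18.7).

**Step 5** Let $\mathcal D$ be the set of $\phi:\mathbb R^d\to\mathbb R$ that vanish outside $Q$ and for which $q+\phi$ is convex. These functions are uniformly bounded, and their distributional Hessians are at least $-1_QI$. Our normalization is
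$$\Gamma(\lambda)=\Phi(\mathcal D,\lambda1_Q).$$

**Lemma 2.** *(a) There is a bounded function $\gamma$ on $(0,1]$ with $\gamma(0+)=1$ such that $\Gamma(t\lambda)\le\gamma(t)t^\alpha\Gamma(\lambda)$ for all $0<t\le1$ and $\lambda>0$.*

*(b) $\Gamma(\lambda)\ge c_0\sqrt{\lambda\log\lambda}$ for all large $\lambda$.*

**Step 6** The next lemma compares arbitrary convex functions near $q$ with the class $\mathcal D$.

**Lemma 3.** *For $0<\eta<1/2$, there is $\delta>0$ such that the class $\mathcal G$ of convex functions on $\Omega$ with $|g-q|\le\delta$ satisfies $\Phi(\mathcal G,\lambda1_{H_\eta})\le(1+\eta)\Gamma(\lambda)$ for all $\lambda>0$.*

Take $\eta=1/4$ and note that $q+(\delta/A)\mathcal B_A\subset\mathcal G$. For a Whitney box $R$, map $2R$ onto $Q$. Then P2, P3 and Lemma 2(a) give
$$\Phi(\mathcal B_A,\lambda1_R)\le CA|R|^\alpha\Gamma(\lambda).$$
Summing over boxes, we obtain for every bounded $w\ge0$ supported in $Q$
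$$\Phi(\mathcal B_A,\lambda w)\le C\Gamma(\lambda),\qquad\Phi(\mathcal B_A,\lambda w1_{\Omega\setminus H_c})\le\omega(c)\Gamma(\lambda),\tag{4}$$
where $\omega(c)\to0$ as $c\to0$.

For $g\in\mathcal B_A$, each partial derivative on $R$ is at most $CA$ divided by the corresponding side length. So $|\partial g(R)|\le CA^d/|R|$. By (1) and Hölder's inequality, $\int_Rj(g)\le CA|R|^\alpha$. Hence $\int_\Omega j(g)$ is bounded on $\mathcal B_A$.

**Step 7** We have the following local upper bound.

**Lemma 4.** *Let $w$ be continuous and positive on $Q$, let $g_0\in\mathcal B_A$, and let $\eta>0$. There is a neighborhood $\mathcal N$ of $g_0$ in $\mathcal B_A$ such that, for all $\lambda>0$,*
$$\Phi(\mathcal N,\lambda w)\le\Big(\int_\Omega w^\alpha j(g_0)+\eta\Big)\Gamma(\lambda).$$

**Step 8** We show that, for every $s>0$,
$$\Gamma(s\lambda)/\Gamma(\lambda)\to s^\alpha\qquad\text{as }\lambda\to\infty.\tag{5}$$
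For $\phi\in\mathcal D$, the distributional Laplacian has total mass zero and a nonnegative singular part. The arithmetic–geometric mean inequality therefore gives
$$\int_Qj(q+\phi)\le1+\frac1d\int_Q\operatorname{tr}\nabla^2\phi\le1.$$
The restriction of $q+\mathcal D$ to $\Omega$ is compact. Cover it by finitely many neighborhoods from Lemma 4 with $w\equiv s$. By P2, P4 and Lemma 2(b), $\limsup\Gamma(s\lambda)/\Gamma(\lambda)\le s^\alpha$. The same bound with $1/s$ in place of $s$ yields (5).

**Step 9** Using (5), we obtain a matching lower bound.

**Lemma 5.** $\displaystyle\liminf_{\lambda\to\infty}\Phi(K,\lambda\kappa)/\Gamma(\lambda)\ge\sup_KJ$.

**Step 10** The last lemma returns from expectations to the sample.

**Lemma 6.** *For each fixed nonempty $\mathcal G\subset\mathcal B_A$, almost surely $\sup_{\mathcal G}Z_n=\Phi(\mathcal G,n\kappa)+o(\Gamma(n))$.*

**Step 11** Almost surely, Lemma 6 holds for $K$ and for every member of a countable base of the topology of $\mathcal B_{3T}$. Let $\bar g_n\to g$ along a subsequence. Then $g\in K$ by Step 2, and $g_n^\circ\to g$ by Lemma 1.

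Given $\eta>0$, choose a member of the base that contains $g$ and lies in the neighborhood given by Lemma 4 with $w=\kappa$. Along the subsequence, Lemmas 1, 2(b), 4, 5 and 6 give
$$\sup_KJ\le\liminf\frac{\sup_KZ_n}{\Gamma(n)}\le\limsup\frac{Z_n(g_n^\circ)}{\Gamma(n)}\le J(g)+\eta.$$
Thus $g$ maximizes $J$ over $K$. Cluster points exist by Step 1, so $\mathcal M$ is nonempty. Theorem 1 follows. ∎

## Appendix

### A.1 Proof of Lemma 1

Let $T\ge L+1$, to be chosen below. By (2), $-L\le g^\circ\le3T$. Define
$$E=\{x\in\Omega:\bar g((x+y)/2)>T\text{ for some }y\in Q\}.$$
By convexity, $y$ may be taken to be a vertex. The choice $y=x$ shows that $E$ contains every $x\in\Omega$ with $\bar g(x)>T$.

If $x\notin E$ and $\ell$ is a supporting affine function of $\bar g$ at $x$, then
$$\ell(y)=2\ell((x+y)/2)-\ell(x)\le3T\qquad\text{for all }y\in Q.$$
So $g^\circ(x)=\bar g(x)$. By Proposition 1, eventually $\bar g\le L+1$ on $H_{c/2}$, and then $E\cap H_c=\emptyset$. It remains to prove the inequality for $Z_n(g^\circ)$.

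Fix $h\in K$ and let $k=\max(h,\bar g-4T)$. With all functions evaluated at $X_i$, put
$$\Delta_i=|Y_i-k|-|Y_i-\bar g|-\sigma_i(g^\circ-h).$$
Since $k\in\mathcal C$, optimality of $\bar g$ gives $Z_n(h)-Z_n(g^\circ)\le\sum_i\Delta_i$. For any $B>0$, we have four bounds.

1. Always $\Delta_i\le8T$, since $|k-\bar g|\le4T$ and $|g^\circ-h|\le4T$.
2. If $X_i\notin E$, then $k=h$ and $g^\circ=\bar g$. By (3), $\Delta_i\le0$.
3. If $\sigma_i=-1$, then $Y_i\le h\le k$. Hence $\Delta_i\le k-\bar g+g^\circ-h=\max(g^\circ-\bar g,\ g^\circ-h-4T)\le0$.
4. If $0<\varepsilon_i\le B$, then $h\le Y_i\le L+B$. We have $|Y_i-k|\le Y_i-h+(\bar g-T)_+$ and $|Y_i-\bar g|\ge\bar g_+-L-B$. Hence $\Delta_i\le2B+3L-T\,1\{\bar g>T\}$.

We next compare $E$ with $\{\bar g>T\}$. Let $U$ be the union of the Whitney boxes meeting $\{\bar g>T\}$, and $V$ the union of those contained in it. Suppose $z\in R_{\mathbf k}$ and $\bar g(z)>T$. If $\mathbf s\in\{\pm1\}^d$ gives the signs of a subgradient at $z$, then $R_{\mathbf k+\mathbf s}\subset V$. Adjacent boxes have volume ratio at most $2^d$, and each box arises in this way from at most $2^d$ others. So $|U|\le4^d|V|$.

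Let $E'$ be the union of $(2U-y)\cap\Omega$ over the vertices $y$, where $2U=\{2x:x\in U\}$. Then $E'$ contains $E$, is a union of Whitney boxes, and satisfies $|E'|\le16^d|V|$.

Let $N(O,I)$ count the $i\le n$ with $X_i\in O$ and $\varepsilon_i\in I$, and let $\mu(O,I)$ be its mean. The four bounds give
$$\sum_i\Delta_i\le(2B+3L)N(E',\mathbb R)+8T\,N(E',(B,\infty))-T\,N(V,(0,B]).\tag{6}$$

For each of these three intervals $I$, eventually every union $O$ of Whitney boxes satisfies
$$\tfrac12\mu(O,I)-n^{1/3}\le N(O,I)\le2\mu(O,I)+n^{1/3}.$$
Indeed, only $O((\log n)^d)$ boxes have volume at least $n^{-3/4}$. The remaining boxes have total volume at most $n^{-0.675}\sum_R|R|^{0.1}$. Apply Chernoff's bound to each large box and to the union of the small ones, and then the Borel–Cantelli lemma.

Writing $\kappa_\pm$ for the maximum and minimum of $\kappa$, we conclude that (6) is at most
$$n|V|\Big\{2\cdot16^d\kappa_+\big(2B+3L+8T\,\mathbb P(\varepsilon_1>B)\big)-\tfrac12T\kappa_-\mathbb P(0<\varepsilon_1\le B)\Big\}+Cn^{1/3}.$$
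Choose $B$ so large that the coefficient of $T$ in the braces is negative. Then choose $T$ so large that the expression in braces is negative. The resulting bound is uniform in $h$. ∎

### A.2 Proof of Lemma 2

(a) Divide $Q$ into $k^d$ equal cubes with lower corners $x_P$. If $\phi_P\in\mathcal D$ for each cube, then $\sum_Pk^{-2}\phi_P(k(x-x_P))\in\mathcal D$. Hence
$$\Gamma(k^d\lambda)\ge k^{d-2}\Gamma(\lambda).\tag{7}$$
Take $k=\lfloor t^{-1/d}\rfloor$ and use monotonicity to get $\Gamma(t\lambda)\le k^{2-d}\Gamma(\lambda)$.

(b) The class $\mathcal D$ contains small smooth bumps of both signs, so $\Gamma(1)>0$. By (7), $\Gamma(\lambda)\ge c_0\lambda^\alpha$ for $\lambda\ge1$. This suffices for $d\ge5$.

For $d=4$, we use a stopped multiscale construction in the manner of Ajtai et al. (1984); see also Wang (2026). Fix a smooth $\psi\ne0$ with compact support in $\Omega$, and let $N=\lfloor\frac14\log_2\lambda\rfloor$. For a dyadic cube $P$ of side $2^{-k}$, $0\le k<N$, put
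$$\psi_P(x)=4^{-k}\psi(2^k(x-x_P)),\qquad\zeta_P=\sum_{x\in\Pi}\sigma_x\psi_P(x).$$
Then $\mathbb E\zeta_P^2=\lambda|P|^2\int\psi^2$. Since $\lambda|P|\ge1$, also $\mathbb E\zeta_P^4\le C\lambda^2|P|^4$. Hölder's inequality gives $\mathbb E|\zeta_P|\ge c_0\sqrt\lambda\,|P|$.

Let $\theta>0$ be small and $\phi_0=0$. Call a cube $P$ of level $k$ *active* if all its dyadic ancestors are active and $\sup_P\|\nabla^2\phi_k\|\le1/2$ in Frobenius norm. Define
$$\phi_{k+1}=\phi_k+\theta\sum_{P\text{ active, level }k}\operatorname{sign}(\zeta_P)\psi_P.$$
The Hessian of $\phi_k$ is $C\theta2^k$-Lipschitz, so it oscillates by at most $C\theta$ on each cube of level $k$. For small $\theta$, it follows that $\|\nabla^2\phi_N\|\le1$ everywhere, so $\phi_N\in\mathcal D$. It also follows that $\|\nabla^2\phi_N\|\ge1/4$ on every inactive cube.

Since $\int\nabla^2\psi_P=0$, the oscillation bound gives
$$\int\|\nabla^2\phi_{k+1}\|^2\le\int\|\nabla^2\phi_k\|^2+C\theta^2.$$
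Thus the inactive cubes of any level have total volume at most $C\theta^2N$. By the Cauchy–Schwarz inequality, their contribution to $\sum_P|\zeta_P|$ at that level has mean at most $C\theta\sqrt{N\lambda}$. Therefore
$$\Gamma(\lambda)\ge\theta N\sqrt\lambda\,(c_0-C\theta\sqrt N).$$
Take $\theta$ to be a small multiple of $N^{-1/2}$. ∎

### A.3 Proof of Lemma 3

Choose a smooth $\psi\in\mathcal D$, compactly supported in $\Omega$, with $\psi\ge c_0$ on $H_\eta$. Put $\delta=\eta c_0/3$. For $g\in\mathcal G$, define on $\Omega$
$$\tilde g=\max\{g+\eta(q+\psi),\ (1+\eta)q+2\delta\}.$$
The second term is the larger one outside the support of $\psi$. So $\tilde g$ extends to a convex function on $\mathbb R^d$, and
$$\phi=(\tilde g-2\delta)/(1+\eta)-q\in\mathcal D.$$
On $H_\eta$, the first term is at least the second. There $g=(1+\eta)\phi+(q+2\delta-\eta\psi)$, and the last summand does not depend on $g$. Apply P1 and P2. ∎

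### A.4 Proof of Lemma 4

We first treat smooth functions. Let $f$ be $C^2$ with positive definite Hessian on $H_c$. Let $\mathcal G_\delta$ consist of the convex functions on $H_c$ within $\delta$ of $f$. We claim that for every $\eta>0$ there is $\delta>0$ such that
$$\Phi(\mathcal G_\delta,\lambda w1_{H_{2c}})\le\Big(\int_{H_{2c}}w^\alpha j(f)+\eta\Big)\Gamma(\lambda)\qquad\text{for all }\lambda>0.\tag{8}$$

Take a small $\eta'$, and let $\delta'$ be the corresponding constant of Lemma 3. Divide $H_{2c}$ into small cubes $O$. For each $O$, let $\Sigma$ be the Hessian of $f$ at its center and let $w_O=\max_Ow$. Tile space by translates of $r\Sigma^{-1/2}H_{\eta'}$ and keep the tiles meeting $O$. Each tile is the central part of a parallelepiped $P=x_P+r\Sigma^{-1/2}Q$, and
$$r^2|P|^\alpha=(\det\Sigma)^{1/d}|P|.\tag{9}$$

Choose the cubes small and then $r$ small. Then $P\subset H_c$. Moreover, $z\mapsto r^{-2}f(x_P+r\Sigma^{-1/2}z)$ is within $\delta'/2$ of $q$ plus an affine function on $Q$. Set $\delta=r^2\delta'/2$. By Lemma 3, Lemma 2(a) and (9), the part of $O$ in one tile contributes at most
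$$r^2(1+\eta')\Gamma(\lambda w_O|P|)\le(1+\eta')^2w_O^\alpha(\det\Sigma)^{1/d}|P|\,\Gamma(\lambda).$$
For small $r$, we also have $\sum_P|P|\le(1+\eta')(1-2\eta')^{-d}|O|$. Summing over tiles and cubes gives a Riemann sum for the integral in (8), up to a factor tending to one with $\eta'$. This proves (8).

Now let $g_0\in\mathcal B_A$ be arbitrary. By (4), choose $c$ so that $\Omega\setminus H_{3c}$ contributes at most $\eta\Gamma(\lambda)$. Let $\chi_s$ be a standard mollifier of radius $s<c/4$, and put $f=g_0*\chi_s+sq$.

As $s\to0$, $\nabla^2f\to\nabla^2g_0$ almost everywhere. The gradients stay bounded on $H_c$, so (1) shows that $j(f)$ is bounded in $L^d(H_{2c})$ and hence uniformly integrable. We may thus fix $s$ so that
$$\int_{H_{2c}}w^\alpha j(f)\le\int_\Omega w^\alpha j(g_0)+\eta,\qquad w(x-y)\le(1+\eta)w(x)\quad(x\in H_{2c},\ \|y\|\le s).$$
Take $\delta$ from (8) for $f$ and the weight $(1+\eta)w$. Let
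$$\mathcal N=\{g\in\mathcal B_A:|g-g_0|\le\delta/2\text{ on }H_{c/2}\}.$$

Write $\tau_yg=g(\cdot-y)$. Choose finitely many $y_k$ with $\|y_k\|\le s$, and probabilities $p_k$, such that $\sum_kp_k\tau_{y_k}g_0$ is within $\delta/2$ of $g_0*\chi_s$ on $H_c$. Then
$$sq+\sum_kp_k\tau_{y_k}\mathcal N\subset\mathcal G_\delta.$$
By P3 and P1, for each $k$,
$$\Phi(\mathcal N,\lambda w1_{H_{3c}})\le\Phi(\tau_{y_k}\mathcal N,\lambda(1+\eta)w1_{H_{2c}}).$$
Average over $k$ and use P2. The right side becomes at most $\Phi(\mathcal G_\delta,\lambda(1+\eta)w1_{H_{2c}})$, to which (8) applies. Since $\eta$ was arbitrary, the lemma follows. ∎

### A.5 Proof of Lemma 5

Let $h\in K$. We first regularize $h$ with an arbitrarily small loss in $J$.

The function $(1-t)h+t(f_*+(a+b)/2)$ stays a positive distance from both $f_*+a$ and $f_*+b$. By (1), its value of $J$ is at least $(1-t)J(h)$. Call this function $h$ again.

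Next let $z$ be the center of $Q$ and put $h_t(x)=h(z+t(x-z))$ for $t<1$. As $t\uparrow1$, $h_t\to h$ uniformly on $Q$, and a change of variables gives $J(h_t)\to J(h)$. Finally, $h_t*\chi_s+sq\to h_t$ uniformly on $Q$ as $s\to0$. By Fatou's lemma, the lower limit of $J$ along this approximation is at least $J(h_t)$.

We may therefore assume that $h$ is smooth on $Q$, has a positive definite Hessian, and stays a positive distance from both edges of the band.

Divide $Q$ into small cubes $O$. On each, choose a constant positive definite $\Sigma\le\nabla^2h$ close to $\nabla^2h$, and let $\kappa_O=\min_O\kappa$. Pack $O$ with nonoverlapping parallelepipeds $P=x_P+r\Sigma^{-1/2}Q$, leaving a volume that vanishes as $r\to0$. For any $\phi_P\in\mathcal D$, the function
$$h(x)+\sum_Pr^2\phi_P\big(\Sigma^{1/2}(x-x_P)/r\big)$$
is convex, because the $P$th summand has distributional Hessian at least $-1_P\Sigma$. For small $r$, it belongs to $K$. By P1–P3, (5) and (9),
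$$\frac{\Phi(K,\lambda\kappa)}{\Gamma(\lambda)}\ge\sum_P\frac{r^2\Gamma(\lambda\kappa_O|P|)}{\Gamma(\lambda)}\longrightarrow\sum_P\kappa_O^\alpha(\det\Sigma)^{1/d}|P|.$$
Let $r\to0$ and then refine the cubes. The last sum tends to $J(h)$. ∎

### A.6 Proof of Lemma 6

Let $\xi_n=\sup_{\mathcal G}Z_n$. Coupling $n$ with a Poisson sample size gives
$$|\mathbb E\xi_n-\Phi(\mathcal G,n\kappa)|\le A\sqrt n=o(\Gamma(n)).$$
The bounded differences inequality and Lemma 2(b) give, for large $n$,
$$\mathbb P\big(|\xi_n-\mathbb E\xi_n|>\delta\Gamma(n)\big)\le2\exp\{-\delta^2\Gamma(n)^2/(2A^2n)\}\le2n^{-c_0\delta^2}.$$
This is summable along $n_k=\lfloor(1+t)^k\rfloor$ for any $0<t<1/2$.

Let $\|\cdot\|$ denote the supremum norm over $\mathcal B_A$. For large $k$, we have $n_{k+1}-n_k\le2tn_k$. By symmetry of the signs, the same coupling, (4) and Lemma 2(a),
$$\mathbb E\|Z_{n_{k+1}}-Z_{n_k}\|\le(Ct^\alpha+o(1))\Gamma(n_k).$$
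Lévy's maximal inequality, bounded differences and the Borel–Cantelli lemma now give, almost surely,
$$\limsup_k\ \max_{n_k\le n\le n_{k+1}}\|Z_n-Z_{n_k}\|/\Gamma(n_k)\le Ct^\alpha.$$
This controls $|\xi_n-\xi_{n_k}|$. The bound on the mean controls $|\mathbb E\xi_n-\mathbb E\xi_{n_k}|$ in the same way. Let $t\to0$ along a sequence. ∎

### A.7 Proof of Theorem 2

(i) Suppose $g(v)<f_*(v)+b$ at a vertex $v$, and let $v'$ be the opposite vertex. For small $\delta>0$, the convex function $(\|x-v'\|^2-d+\delta)_+$ vanishes on $Q$ outside a small neighborhood of $v$, and it has $J>0$. Adding a small multiple of it keeps $g$ in $K$ and increases $J$, by (1). This is impossible for a maximizer. Similarly, if $\min_Q(g-f_*)>a$, we could add a small multiple of $q-d/2$.

(ii) We first show that the Hessian of any $g\in\mathcal M$ has rank $0$ or $d$ almost everywhere. For small $s>0$, the function $h=f_*+a+sq$ lies in $K$ and has a positive definite Hessian. By concavity, the quotients
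$$t^{-1}\{j((1-t)g+th)-j(g)\}$$
increase as $t\downarrow0$ and are bounded below by the integrable function $j(h)-j(g)$. Their integrals against $\kappa^\alpha$ are nonpositive. Where $\nabla^2g$ has rank $k$ with $0<k<d$, they grow like $t^{-k/d}$. By monotone convergence, such points form a null set.

Now let $g_0,g_1\in\mathcal M$ satisfy $j(g_0)=j(g_1)$ almost everywhere. Define
$$g=\log\frac{e^{g_0}+e^{g_1}}2,\qquad u=g_1-g_0,\qquad p=\frac{e^{g_1}}{e^{g_0}+e^{g_1}}.$$
The function $g$ is convex and lies pointwise between $g_0$ and $g_1$, so $g\in K$. Almost everywhere,
$$\nabla^2g=(1-p)\nabla^2g_0+p\nabla^2g_1+p(1-p)\nabla u\nabla u^T.$$
Concavity of $\det^{1/d}$ gives $j(g)\ge j(g_0)$. Hence $g\in\mathcal M$ and $j(g)=j(g_0)$ almost everywhere.

Where $j(g_0)>0$, the sum of the first two terms is positive definite. A nonzero third term would strictly increase the determinant, so $\nabla u=0$ almost everywhere on this set.

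Where $j(g_0)=0$, the first two terms vanish almost everywhere, by the rank property for $g_0$ and $g_1$. Then $\nabla^2g$ has rank at most one. The rank property for $g$ again forces $\nabla u=0$.

Thus the locally Lipschitz function $u$ is constant. By (i), it vanishes at the vertices, so $g_0=g_1$.

(iii) For continuous $v$ on $Q$, let
$$\Psi(v)=\sup_{g\in K}\int v\,j(g).$$
This function is convex, positively homogeneous and, by Step 6, Lipschitz in the uniform norm. Mazur's theorem says that the points of Gâteaux differentiability of a continuous convex function on a separable Banach space form a dense $G_\delta$ set (Phelps 1993, Theorem 1.20). For $\Psi$, this set is invariant under positive scaling. Hence the densities $\kappa$ for which $\Psi$ is differentiable at $\kappa^\alpha$ form a dense $G_\delta$ set of continuous positive densities.

For each $g\in\mathcal M$, the functional $v\mapsto\int v\,j(g)$ is a subgradient of $\Psi$ at $\kappa^\alpha$. At a point of differentiability, all maximizers therefore have the same $j(g)$. By (ii), they coincide. Theorem 1 then gives $S_n\to g_*$. ∎

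### A.8 Proof of Theorem 3

Let $\mathcal B=\mathcal B_{3T}$. Its $L^2$ bracketing entropy at scale $\delta$ is $O(\delta^{-d/2})$ (Gao & Wellner 2017). For $d\le3$, the bracketing integral is finite, so the class of functions $(x,\sigma)\mapsto\sigma g(x)$, $g\in\mathcal B$, is Donsker (van der Vaart & Wellner 1996, Section 2.5). Thus $n^{-1/2}Z_n$ converges weakly, in the uniform norm on $\mathcal B$, to a continuous version of $W$.

(i) A continuous Gaussian process on a compact metric space has an almost surely unique maximizer if all its increments have positive variance (Kim & Pollard 1990, Lemma 2.6). This defines $G$.

For a closed set $\mathcal F$, let $\mathcal F_\delta$ consist of the $g\in\mathcal B$ within distance $\delta$ of both $\mathcal F$ and $K$. Proposition 1, Lemma 1 and weak convergence give
$$\limsup_n\mathbb P(\hat g_n\in\mathcal F)\le\mathbb P\Big(\sup_{\mathcal F_\delta}W\ge\sup_KW-\delta\Big).$$
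By compactness, the right side decreases to $\mathbb P(G\in\mathcal F)$ as $\delta\downarrow0$. This proves convergence in law.

Since $W$ is almost surely affine on $K$, its unique maximizer is an extreme point. Conversely, suppose $g$ is exposed, that is, the unique maximizer over $K$ of $\ell_\psi(h)=\int h\psi\kappa$ for some $\psi\in L^2$. By the Cameron–Martin theorem, $W+t\ell_\psi$ and $W$ have equivalent laws. The maximizer of $W+t\ell_\psi$ tends to $g$ as $t\to\infty$, so $g$ is in the support of $G$. For a compact convex set in a normed space, the exposed points are dense among the extreme points (Klee 1958). Hence the support is $\mathcal E$.

(ii) Uniformly bounded Donsker classes satisfy the compact law of the iterated logarithm (Dudley & Philipp 1983). Thus, on one event of probability one, every $\ell_\psi$ with $\int\psi^2\kappa\le1$ is a uniform limit on $\mathcal B$ of a subsequence of
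$$Z_n/\sqrt{2n\log\log n}.$$
By Proposition 1 and Lemma 1, all cluster points along such a subsequence maximize $\ell_\psi$ over $K$. If $\psi$ exposes $g$, then $S_n\to g$ along that subsequence. A diagonal argument extends this to every $g\in\mathcal E$. Finally, $\psi\equiv-1$ exposes $f_*+a$ and $\psi\equiv1$ exposes $f_*+b$. ∎
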